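# A short proof of strong convergence for the extragradient-type method of Vuong and Shehu

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorem of Vuong and Shehu for variational inequalities on a closed convex subset $C$ of a real Hilbert space. The operator is assumed to be pseudomonotone and sequentially weakly continuous on $C$, and uniformly continuous on bounded subsets of $C$. If a solution exists and the Halpern parameters tend to zero with divergent sum, then every infinite sequence produced by their method converges in norm to the solution nearest to the starting point. The proof uses no case distinction, no preliminary bound on the iterates, no auxiliary lemma on real sequences, and no value of the operator outside $C$.

**Keywords** Variational inequality · Pseudomonotone operator · Halpern iteration · Armijo linesearch · Strong convergence

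## 1 Introduction

Many optimality and equilibrium conditions can be written as variational inequalities. Projection methods descending from the extragradient method of Korpelevich [8] are a standard way to solve them. They apply not only to monotone operators, but also to operators that are pseudomonotone in the sense of Karamardian [6].

In finite dimensions, Iusem and Svaiter [5] and Solodov and Svaiter [14] avoided Lipschitz continuity by using a linesearch to find a hyperplane that separates the current iterate from the solutions. Vuong and Shehu [16] combined such a step with the iteration of Halpern [4]. They proved strong convergence in Hilbert spaces for solvable problems whose operator is pseudomonotone, sequentially weakly continuous, and uniformly continuous on bounded sets [16, Theorem 4.4]. For later methods for non-Lipschitz operators, see [11].

The proof in [16] has two long parts. The first shows that weak limits of approximate solutions are solutions. Following Vuong [15], it selects tolerances $\epsilon_k$ and indices $N_k$, and moves the test point by $\epsilon_kAx_{N_k}/\|Ax_{N_k}\|^2$, where $A$ is the operator. Zeros of $A$ must be treated separately, and the perturbed point may be infeasible. This device recurs in [2, Theorem 2.1], [13, Lemma 8.1] and [17, Theorem 4.1], where generalized monotonicity is assumed on the whole space.

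The second part deduces strong convergence from Xu's lemma [18] and the two-case technique of Maingé [9]. The shortest earlier treatment of such a step that we know uses the lemma of Saejung and Yotkaew [12], as in Khatibzadeh and Mohebbi [7, Theorem 2.3]. This moves the two cases into the proof of the cited lemma. One must still bound the iterates and then examine the subsequences along which the distance to the solution asymptotically fails to decrease.

In this note we reprove [16, Theorem 4.4], with the same algorithm and no additional hypothesis, and simplify both parts.

- The perturbation is replaced by two fixed points on a feasible segment. The identification of weak limits then rests on the single line (14), and pseudomonotonicity is needed only on the feasible set.
- The Halpern step is handled by showing that, for each $\varepsilon>0$, the squared error $a_n$ satisfies $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for *every* large $n$. This needs neither the lemmas of [9, 12, 18] nor prior boundedness of the iterates.
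- Only textbook facts about Hilbert spaces are quoted. All other ingredients are proved here.

Section 2 collects the elementary tools, and Section 3 recalls the method. Section 4 contains the convergence proof. Section 5 records which of its ingredients come from earlier work.

## 2 Definitions and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We write $\rightharpoonup$ for weak convergence, and SOL for the set of points $x\in C$ with
$$\langle Ax,v-x\rangle\ge0\qquad\forall v\in C.\tag{1}$$

**Definition 2.1** The operator $A$ is

(a) *pseudomonotone* on $C$ if, for all $x,q\in C$,
$$\langle Ax,q-x\rangle\ge0\ \Longrightarrow\ \langle Aq,q-x\rangle\ge0,\tag{2}$$
or, in contrapositive form,
$$\langle Aq,x-q\rangle>0\ \Longrightarrow\ \langle Ax,x-q\rangle>0;\tag{3}$$

(b) *sequentially weakly continuous* on $C$ if $Au_n\rightharpoonup Au$ whenever $u_n\rightharpoonup u$ in $C$.

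We use the following standard facts [1]. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The metric projection onto a nonempty closed convex set $K$ satisfies, for $u\in H$ and $v\in K$,
$$\langle u-P_Ku,\,v-P_Ku\rangle\le0,\tag{4}$$
which, on expanding the squares, is the same as
$$\|P_Ku-v\|^2\le\|u-v\|^2-\|u-P_Ku\|^2.\tag{5}$$
Also, for $u,v\in H$ and $\alpha\in[0,1]$,
$$\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2.\tag{6}$$

For $x\in C$, define the residual $r(x):=x-P_C(x-Ax)$. With $K=C$ and $u=x-Ax$, inequality (4) reads $\langle r(x)-Ax,\,v-x+r(x)\rangle\le0$, that is,
$$\|r(x)\|^2+\langle Ax,x-v\rangle\le\langle Ax+x-v,\,r(x)\rangle\qquad\forall x,v\in C.\tag{7}$$
The choice $v=x$ gives
$$\|r(x)\|^2\le\langle Ax,r(x)\rangle,\qquad\text{and hence}\qquad\|r(x)\|\le\|Ax\|.\tag{8}$$

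The next lemma is Minty's classical argument ([10]; see also [3, Lemma 2.1]). We keep both of the points that it produces.

**Lemma 2.2** *Let $A$ be continuous and pseudomonotone on $C$. For each $p\in C\setminus\mathrm{SOL}$ there are $q,v\in C$ with*
$$\langle Aq,p-q\rangle>0\qquad\text{and}\qquad\langle Ap,q-v\rangle>0.\tag{9}$$
*Consequently,*
$$\mathrm{SOL}=\{x\in C:\langle Aq,x-q\rangle\le0\ \ \forall q\in C\},\tag{10}$$
*and this set is closed and convex.*

*Proof* Choose $v\in C$ with $\langle Ap,p-v\rangle>0$. Let $q=p-t(p-v)$, where $t\in(0,1)$ is so small that $\langle Aq,p-v\rangle>0$. Both $p-q$ and $q-v$ are positive multiples of $p-v$, so (9) holds. In (10), the inclusion $\subset$ follows from (2), and $\supset$ follows from the first inequality in (9). The right-hand side of (10) is an intersection of closed convex sets. □

**Lemma 2.3** *If $A$ is uniformly continuous on bounded subsets of $C$, then it is bounded on each of them.*

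*Proof* It suffices to consider a bounded convex set $B\subset C$. Choose an integer $m\ge1$ such that $\|Au-Av\|\le1$ whenever $u,v\in B$ and $\|u-v\|\le(\operatorname{diam}B)/m$. Cutting a segment into $m$ equal parts gives $\|Au-Av\|\le m$ for all $u,v\in B$. □

## 3 Approximation method

The following hypotheses are in force from now on.

**Assumption 3.1**

(a) $C\subset H$ is nonempty, closed and convex.

(b) $A:C\to H$ is pseudomonotone and sequentially weakly continuous on $C$, and uniformly continuous on bounded subsets of $C$.

(c) $\mathrm{SOL}\ne\emptyset$.

**Assumption 3.2** The parameters $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$.

These are the hypotheses of [16], except that $A$ need not be defined outside $C$. The method below is [16, Algorithm 3.3].

**Algorithm 3.3**

- ***Initialization:*** Fix $\sigma,\gamma\in(0,1)$ and $x_1\in C$, and put $n:=1$.
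- ***Step 1:*** Put $r_n:=r(x_n)$. If $r_n=0$, stop.
- ***Step 2:*** Let $\eta_n$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$\langle A(x_n-tr_n),r_n\rangle\ge\frac\sigma2\|r_n\|^2,\tag{11}$$
and put $y_n:=x_n-\eta_nr_n$.
- ***Step 3:*** With $C_n:=\{x\in C:\langle Ay_n,x-y_n\rangle\le0\}$, put
$$w_n:=P_{C_n}x_n,\qquad x_{n+1}:=\alpha_nx_1+(1-\alpha_n)w_n.\tag{12}$$
- ***Step 4:*** Increase $n$ by one and return to Step 1.

If the method stops, then $x_n\in\mathrm{SOL}$ by (7). As in [16], the convergence analysis concerns runs that do not stop.

*Remark 3.4* Every step is well defined. Suppose that $x_n\in C$ and $r_n\neq0$. The segment $[x_n,x_n-r_n]$ lies in $C$, since its endpoints do. By (8) and the Cauchy–Schwarz inequality, a number $t\in(0,1]$ satisfies (11) as soon as
$$\|A(x_n-tr_n)-Ax_n\|\le\tfrac12\|r_n\|.\tag{13}$$
By continuity this holds for all small $t$, so $\eta_n$ exists and $y_n\in C$. By (10), the closed convex set $C_n$ contains SOL and is therefore nonempty. Thus $w_n$ exists and $x_{n+1}\in C$.

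## 4 Convergence analysis

We first show that the projection step cannot become small while the iterates converge weakly to a point that is not a solution.

**Lemma 4.1** *Suppose that $x_n\rightharpoonup p$ and $\|x_n-w_n\|\to0$ along an infinite set $J$ of indices. Then $p\in\mathrm{SOL}$.*

*Proof* Throughout the proof, $n$ ranges over $J$. We have $p\in C$, and $\{x_n\}$ is bounded. By Lemma 2.3 and (8), so are, in turn, $\{Ax_n\}$, $\{r_n\}$, $\{y_n\}$ and $\{Ay_n\}$.

Suppose that $p\notin\mathrm{SOL}$, and take $q,v$ as in (9). For large $n$ we have $\langle Aq,x_n-q\rangle>0$, and hence $\langle Ax_n,x_n-q\rangle>0$ by (3). Together with (7) and the weak continuity of $A$, this gives
$$\langle Ax_n+x_n-v,\,r_n\rangle\ \ge\ \langle Ax_n,x_n-v\rangle\ >\ \langle Ax_n,q-v\rangle\ \longrightarrow\ \langle Ap,q-v\rangle>0.\tag{14}$$
Since $\{Ax_n+x_n-v\}$ is bounded, there is $\delta>0$ such that $\|r_n\|\ge\delta$ for large $n$.

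The segments $[x_n,x_n-r_n]$ lie in one bounded subset of $C$. Uniform continuity therefore provides an integer $k\ge0$, independent of $n$, with $\|A(x_n-\gamma^kr_n)-Ax_n\|\le\delta/2$. For large $n$, the number $t=\gamma^k$ thus satisfies (13), so $\eta_n\ge\gamma^k$. Using $w_n\in C_n$ and then (11), we obtain for large $n$
$$\langle Ay_n,x_n-w_n\rangle\ \ge\ \langle Ay_n,x_n-y_n\rangle\ =\ \eta_n\langle Ay_n,r_n\rangle\ \ge\ \frac\sigma2\gamma^k\delta^2.\tag{15}$$
The left-hand side tends to $0$, a contradiction. □

The theorem of Vuong and Shehu now follows directly.

**Theorem 4.2** *Under Assumptions 3.1 and 3.2, every infinite sequence $\{x_n\}$ produced by Algorithm 3.3 converges strongly to $z:=P_{\mathrm{SOL}}x_1$.*

*Proof* The point $z$ exists by Lemma 2.2, and $z\in C_n$ by Remark 3.4. Put
$$a_n:=\|x_n-z\|^2,\qquad c_n:=(1-\alpha_n)\Big(\|x_1-w_n\|^2+\frac{\|x_n-w_n\|^2}{\alpha_n}\Big).$$
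Applying (6) to (12), and then (5) with $K=C_n$, we get
$$\begin{aligned}a_{n+1}&=\alpha_na_1+(1-\alpha_n)\|w_n-z\|^2-\alpha_n(1-\alpha_n)\|x_1-w_n\|^2\\&\le(1-\alpha_n)a_n+\alpha_n(a_1-c_n).\end{aligned}\tag{16}$$

Fix $\varepsilon>0$, and suppose that $c_n\le a_1-\varepsilon$ for infinitely many $n$. Since $\alpha_n\to0$, the definition of $c_n$ shows that, along these indices, $\{w_n\}$ is bounded and $\|x_n-w_n\|\to0$. Along a further subsequence, $w_n$ and $x_n$ therefore converge weakly to the same point $p$, and $p\in\mathrm{SOL}$ by Lemma 4.1. Along that subsequence,
$$\|x_1-p\|^2\le\liminf\|x_1-w_n\|^2\le a_1-\varepsilon<\|x_1-z\|^2.$$
This is impossible, because $z$ is the solution nearest to $x_1$.

Hence there is $N$ such that $a_1-c_n<\varepsilon$ for all $n\ge N$. For these $n$, inequality (16) gives $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$, and so
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j).$$
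The product tends to $0$ because $\sum_j\alpha_j=\infty$. Thus $\limsup a_n\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to z$. □

*Remark 4.3* The proof also covers the observation in [16, Remark 4.3] that weak continuity can be dropped when $A$ is monotone, that is, when $\langle Ax-Aq,x-q\rangle\ge0$ for all $x,q\in C$. Weak continuity was used only in (14). For monotone $A$, that line can be replaced by
$$\langle Ax_n+x_n-q,\,r_n\rangle\ge\langle Ax_n,x_n-q\rangle\ge\langle Aq,x_n-q\rangle\longrightarrow\langle Aq,p-q\rangle>0.$$

## 5 Final remarks

The algorithm and the convergence theorem are due to Vuong and Shehu [16], whose paper also contains applications to optimal control. Several ingredients of our proof are known as well. The material in Section 2 is classical, as is the use of uniform continuity to bound an Armijo stepsize from below. Inequality (15) is the separation estimate behind [5, 14] and [16, Lemma 3.5]. Identity (6) is combined with lower semicontinuity of the distance to the anchor in [7, Theorem 2.3]. The idea of dividing a decrease term by $\alpha_n$ already occurs in [16, (24)].

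The simplification comes from two observations that we have not seen in earlier proofs. First, the two strict inequalities (9) persist along a weakly convergent sequence, so the points supplied by Minty's argument already bound the residual from below. Second, an upper bound on $c_n$ along a subsequence gives at once a weak cluster point, a vanishing projection step, and a bound on the distance from that cluster point to $x_1$. The first observation removes the perturbation argument. The second removes the boundedness step, the case analysis and the lemmas on real sequences.
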